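# The Scrambled Podium Mechanism: Optimal Exponents for I.I.D. Reports of One Value in the High- and Low-Privacy Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Podium mechanism reports a number in $[0,1]$ under $\epsilon$-local differential privacy, with variance of order $e^{-2\epsilon/3}$ for large $\epsilon$. We ask how far the worst-case mean squared error can be lowered by $k$ independent reports of the same number, all drawn from one $\epsilon$-private mechanism that may be tuned to $k$. Every estimator built on Podium reports has error $\Omega(e^{-2\epsilon/3}/k^2)$. Moving the step to a hashed location gives an unbiased estimator with variance $O(k\cosh(\epsilon/4)^{-4k/3})$, once $k\log\cosh(\epsilon/4)\ge 3/2$. Our main results are two lower bounds that match this exponent and hold for all mechanisms and estimators in the model. For fixed $\epsilon\le\log 3$ and $k\to\infty$, the minimax error is $\cosh(\epsilon/4)^{-4k/3+o(k)}$. For fixed $k$ and $\epsilon\to\infty$, it is $e^{-\max(k,2)\epsilon/3+o(\epsilon)}$. The Podium exponent is thus optimal for one or two reports, and not for three or more. For larger fixed $\epsilon$, our bounds in general leave a gap.

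## I. Introduction

The Laplace mechanism [2] and the Staircase mechanism [3] add the same noise to every input. Pihur [1] showed that on a bounded range it pays to let the noise depend on the input. The Podium distribution is a flat floor with one raised step that slides with the input. The Piecewise mechanism [4] has the same shape with a different step width. The Podium variance is of order $1/\epsilon^2$ at high privacy and $e^{-2\epsilon/3}$ at low privacy.

Reports are rarely used one at a time. If the estimate must be unbiased for the mean of every possible data set, then averaging is optimal and the variance from $k$ reports falls as $1/k$. Park, Yoon and Lee [5] prove this and find the exact constant for $\epsilon\le0.712$.

As [1] observes, the choice of mechanism matters most when the noise dominates the spread of the data. We study the extreme case, in which all $k$ inputs are equal. It arises when $k$ devices measure the same quantity, or when a client without memory answers the same question $k$ times. It is also the limit of user-level privacy in which every user has enough samples to know the population mean. A lower bound for this case applies to every class of populations that contains the point masses.

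It is known that averaging is far from optimal here. Bassily and Smith [6] recover a common item by privatizing random coordinates of a codeword. Kent, Berrett and Yu [7] show, in a model that allows interaction, that the error is exponentially small in $k\epsilon^2$ for small $\epsilon$. Their bounds do not determine the constant in the exponent.

For a fixed channel, the analogous problem is called modulation–estimation. Burnashev [9], building on Cohn [8], found the mean squared error exponent of the Gaussian channel with unlimited bandwidth; see [10] for an account. For discrete memoryless channels, Merhav [11] gave upper and lower bounds that in general do not meet. In our problem the channel is also free, subject to privacy.

This leaves two questions. What is the exact rate at which repeated reports reduce the error? And can each report contribute the Podium factor $e^{-2\epsilon/3}$? For independent reports of one value from a single mechanism, we prove the following.

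1. For every $\epsilon\le\log3$, the best exponent per report as $k\to\infty$ is exactly $\frac43\log\cosh(\epsilon/4)$, which is about $\epsilon^2/24$ (Theorem 3).
2. For every fixed $k$, the best error as $\epsilon\to\infty$ is $e^{-\max(k,2)\epsilon/3+o(\epsilon)}$ (Theorem 4). A second report adds nothing to the Podium exponent, and each later report adds half of it.
3. One mechanism, tuned to $k$, attains the first exponent, and the second for $k\ge2$, with an unbiased estimator (Theorem 2).

The lower bounds are the main contribution. The mechanism combines known ideas: quantization followed by coding [11], the step width of [4], and hashing onto a circle as in the Wheel mechanism [12].

Section II gives the background. Sections III and IV describe the mechanism and its decoder. Section V treats privacy, and Section VI proves the upper and lower bounds. Section VII compares them numerically.

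## II. Background

We scale the input range to $[0,1]$. For a range of length $\Delta$, all squared errors are multiplied by $\Delta^2$. Logarithms are natural, and

$$\theta=e^{\epsilon/2},\qquad D=D(\epsilon)=2\log\cosh\frac\epsilon4,\qquad\text{so that}\qquad e^{-D}=\frac{4\theta}{(1+\theta)^2}.$$

**Definition 1 ($\epsilon$-differential privacy).** A mechanism $\mathcal M$ on $[0,1]$, with any output space, is $\epsilon$-private if $P(\mathcal M(x)\in E)\le e^\epsilon P(\mathcal M(x')\in E)$ for all inputs $x,x'$ and all events $E$.

**Definition 2 (Minimax Error).** Let $X'_1,\dots,X'_k$ be independent copies of $\mathcal M(x)$. Then

$$V_k(\epsilon)=\inf_{\mathcal M,\,T}\ \sup_{x\in[0,1]}E\big[(T(X'_1,\dots,X'_k)-x)^2\big],$$

where $\mathcal M$ is $\epsilon$-private and $T$ is any estimator, biased or not. Both may depend on $k$.

**Definition 3 (Podium Mechanism [1]).** The output density equals $d$ on a fixed interval, except on a step of width $w$, where it equals $de^\epsilon$. The location of the step is affine in $x$, with slope $1/(wd(e^\epsilon-1))$. The width is $w=m/(1+e^s)$, with $m>1$ and $s\le\epsilon/3$.

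The approximate version in [1] uses $s=\epsilon/3$. The exact version uses a smaller $s$, since the variance derivative computed there is positive at $\epsilon/3$.

For report distributions $P_a$ and $P_b$, let $O_n(a,b)=\int\min(P_a^n,P_b^n)$ be the *overlap* of $n$ reports. It satisfies $O_{n+n'}\ge O_nO_{n'}$. We turn overlap into error through the inequality

$$p\,(T-a)^2+p'(T-b)^2\ge\tfrac12\min(p,p')\,(a-b)^2,\qquad p,p'\ge0.\tag{1}$$

On a finite set of inputs, we may assume that the mechanism has two levels, as the Podium mechanism does. This reduction is due to Kairouz, Oh and Viswanath [13]. For a finite $G\subset[0,1]$, a point $a\in G$ and a subset $S\subseteq G$, put $\xi_a(S)=\theta$ if $a\in S$ and $\xi_a(S)=1$ otherwise. Given weights $\mu(S)\ge0$, write $\langle f\rangle=\sum_S\mu(S)f(S)$.

**Lemma 1 (Two Levels).** *Suppose that an $\epsilon$-private mechanism and an estimator have mean squared error at most $V$ on $G$. Then so do some mechanism of the form $P_a(S)=\mu(S)\xi_a(S)^2$ and some deterministic estimator, with the same number of reports. For such a mechanism, $Z=\langle\xi_a\rangle\le1$ does not depend on $a$, and*

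$$\frac1{|G|^2}\sum_{a,b\in G}\langle\xi_a\xi_b\rangle\ge e^{-D}.\tag{2}$$

*Proof.* Let $f_a$ be the output densities with respect to a common measure, and let $f=\min_af_a$. By privacy, $f_a=f\cdot(1+(e^\epsilon-1)u_a)$ with $0\le u_a\le1$. Put

$$\kappa(S|y)=\prod_{a\in S}u_a(y)\prod_{a\notin S}(1-u_a(y)),\qquad\mu(S)=\int f(y)\kappa(S|y)\,dy.$$

The joint density $f(y)\kappa(S|y)\xi_a(S)^2$ has marginals $f_a(y)$ and $P_a(S)$. Under it, the law of $y$ given $S$ does not depend on $a$. The conditional expectation of the estimator, given the $k$ sets, is therefore an estimator, and its error is no larger.

Since $\xi_a^2=(1+\theta)\xi_a-\theta$ and $\langle\xi_a^2\rangle=1$, the value $\langle\xi_a\rangle$ is the same for all $a$. The average $g$ of the $\xi_a$ also satisfies $\langle(1+\theta)g-\theta\rangle=1$. The left side of (2) is $\langle g^2\rangle$, and

$$g^2-e^{-D}\big((1+\theta)g-\theta\big)=\Big(g-\frac{2\theta}{1+\theta}\Big)^2\ge0.\qquad\blacksquare$$

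Inequality (2) is a form of the Kantorovich inequality. We will also use the following identity, which is checked case by case:

$$\xi_a\xi_b\log\frac{\xi_a}{\xi_b}=\frac{\theta\log\theta}{\theta-1}\,(\xi_a-\xi_b).\tag{3}$$

## III. The Scrambled Podium Mechanism

Nearby inputs have nearly the same Podium step, so many reports are needed to tell them apart. We instead cut the range into cells and shuffle their steps afresh for each report.

### A. Parameterization

Assume that $kD\ge3$. Since $D\le\epsilon/2$, this gives $\epsilon\ge6/k$. Set

$$\epsilon_1=\epsilon-\frac1k,\qquad\theta_1=e^{\epsilon_1/2},\qquad p=\frac1{1+\theta_1}.$$

By Bertrand's postulate there is a prime $N$ with $e^{kD/3}\le N\le2e^{kD/3}$. Write the input as $x=(j+u)/N$, with *cell* $j=\min(\lfloor Nx\rfloor,N-1)$ and *offset* $u\in[0,1]$.

The cell is reported as a pair $(A,W)$. The multiplier $A$ is uniform on $\{1,\dots,N-1\}$. The position $W$ lies on the circle $\mathbb R/N\mathbb Z$. Its density is $\theta_1/N$ on the step $[Aj,Aj+pN)$ and $1/(\theta_1N)$ elsewhere, so the step has probability $1-p$. We say that $(A,W)$ *supports* a cell $i$ if $W\in[Ai,Ai+pN)$.

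### B. Separating the cells

The width $p$ is chosen so that every pair of cells is as well separated as (2) allows on a large set.

**Lemma 2 (Separation).** *The laws of $(A,W)$ for two distinct cells have Bhattacharyya coefficient $\int\sqrt{P_jP_{j'}}\le e^{-D(\epsilon_1)}$.*

*Proof.* Let $\sigma(j)=vj+v'$ be an affine bijection of $\mathbb Z/N\mathbb Z$, and let $A'=Av^{-1}$ modulo $N$. The map $(A,W)\mapsto(A',W+A'v')$ preserves the uniform law. It carries the pairs that support $j$ to those that support $\sigma(j)$. Such maps $\sigma$ take any two distinct cells to any other two. Hence, for uniform $(A,W)$, the probability $p_2$ of supporting two given distinct cells does not depend on the cells.

The number $C$ of supported cells has mean $pN$ and takes at most two consecutive values. It therefore has the least variance among integer variables with that mean. Comparison with the binomial distribution gives

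$$N(N-1)p_2=E[C(C-1)]\le N(N-1)p^2.$$

The Bhattacharyya coefficient is then

$$\frac{1+2(\theta_1-1)p+(\theta_1-1)^2p_2}{\theta_1}\le\frac{(1+(\theta_1-1)p)^2}{\theta_1}=\frac{4\theta_1}{(1+\theta_1)^2}.\qquad\blacksquare$$

## IV. Sampling and Decoding

**Algorithm 1** (run for every report).

1. Compute the cell $j$ and the offset $u$.
2. Draw $A$ uniformly from $\{1,\dots,N-1\}$.
3. With probability $1-p$, draw $W$ uniformly from $[Aj,Aj+pN)$ modulo $N$. Otherwise draw it uniformly from the rest of the circle.
4. Independently draw $B\in\{-1,1\}$ with mean $(2u-1)\tanh\frac1{2k}$.
5. Return $(A,W,B)$.

Let $\hat\jmath$ be the cell supported by the most reports, with ties broken uniformly. This is the maximum-likelihood cell given the pairs $(A,W)$. By the symmetry in the proof of Lemma 2, every wrong cell is chosen with the same probability $\eta/N$. The constant $\eta$ does not depend on the input, so the bias of $\hat\jmath$ can be removed.

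**Algorithm 2** (run once by the collector).

1. Compute $\hat\jmath$ and set $\tilde\jmath=\big(\hat\jmath-\eta\frac{N-1}2\big)/(1-\eta)$.
2. Set $\tilde u=\frac12+\frac12\bar B\coth\frac1{2k}$, where $\bar B$ is the average of the $k$ bits.
3. Return $T=(\tilde\jmath+\tilde u)/N$.

## V. Privacy of the Scrambled Podium Mechanism

**Theorem 1 (Privacy).** *Each report of Algorithm 1 is $\epsilon$-private.*

*Proof.* The law of $A$ does not depend on $x$. The two density levels of $W$ have ratio $e^{\epsilon_1}$. The probabilities of $B$ change by a factor of at most $(1+\tanh\frac1{2k})/(1-\tanh\frac1{2k})=e^{1/k}$. The product of these factors is $e^\epsilon$. $\blacksquare$

If $k$ users send one report each, each spends a budget of $\epsilon$. A client that sends all the reports spends $k\epsilon$.

## VI. Efficiency and Its Limits

### A. The two mechanisms

No decoder can obtain exponential decay in $k$ from ordinary Podium reports.

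**Proposition 1 (Podium Reports).** *Every estimator based on $k$ independent Podium reports of one value has worst-case mean squared error at least*

$$\tfrac18\min\Big(1,\frac w{2k}\Big)^2\ge\frac{e^{-2\epsilon/3}}{128k^2}.$$

*Proof.* By Definition 3, inputs at distance $\delta$ give distributions at total variation distance at most $\delta/w$. For $\delta=\min(1,w/(2k))$, the overlap of $k$ reports is at least $1/2$. By (1), the two errors sum to at least $\delta^2/4$. Finally, $w\ge e^{-\epsilon/3}/2$. $\blacksquare$

**Theorem 2 (Variance).** *Let $kD\ge3$, and let all $k$ reports have the same input $x$. Then Algorithm 2 is unbiased for $x$, and its variance is at most*

$$(2k+5)\,e^{-2kD/3}=(2k+5)\cosh(\epsilon/4)^{-4k/3}.$$

*Proof.* A wrong cell is chosen only if its likelihood is at least that of the true cell. The Bhattacharyya bound and Lemma 2 give $\eta/N\le e^{-kD(\epsilon_1)}$. The derivative of $D(\cdot)$ is at most $1/2$, so

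$$\eta\le2\sqrt e\,e^{-2kD/3}<\tfrac12.$$

The law of $\hat\jmath$ is a mixture of the point $j$, with weight $1-\eta$, and the uniform law on all cells. Hence $E\tilde\jmath=j$, and

$$\frac{\operatorname{Var}\tilde\jmath}{N^2}\le\frac{E(\hat\jmath-j)^2}{N^2(1-\eta)^2}\le\frac{\eta}{3(1-\eta)^2}\le5e^{-2kD/3}.$$

The estimate $\tilde u$ is independent of $\tilde\jmath$ and has mean $u$. Its variance is at most $\frac1{4k}\coth^2\frac1{2k}\le2k$. The result follows from $N^{-2}\le e^{-2kD/3}$. $\blacksquare$

### B. The high-privacy regime

Define

$$\alpha=\max\Big\{3,\ \frac{(\theta-1)^2}{\theta-1-\log\theta}\Big\}.$$

**Theorem 3 (High-Privacy Regime).** *For fixed $0<\epsilon\le4$,*

$$\limsup_{k\to\infty}\frac1k\log\frac1{V_k(\epsilon)}\le\Big(1-\frac1\alpha\Big)D.$$

*For $0<\epsilon\le\log3$ we have $\alpha=3$, and*

$$\lim_{k\to\infty}\frac1k\log\frac1{V_k(\epsilon)}=\frac43\log\cosh\frac\epsilon4.$$

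By (2), many distant pairs $a,b$ are confused with probability at least about $e^{-kD}$. This alone bounds the exponent by $D$. To reach $2D/3$, we show that about $e^{kD/3}$ different inputs $a$ are confused with the same $b$ on nearly disjoint events.

On such an event, the reports look like samples from $\sqrt{P_aP_b}$. The main task is thus to recover $a$ from these distorted samples, knowing only that the estimator is accurate on true ones. The use of list decoding together with an average over pairs goes back to Shannon, Gallager and Berlekamp [14].

We begin with the inequality that determines $\alpha$. Put $\psi(y,g)=y\log(y/g)-y+g\ge0$.

**Lemma 3.** *Let $\xi$ be a random variable with values in $\{1,\theta\}$ and mean $z$, and let $g\in[1,\theta]$. Then*

$$\operatorname{Var}\xi+\frac{(z-g)^2}{g}\le\alpha\,E\psi(\xi,g).$$

*Moreover, $\alpha=3$ when $\epsilon\le\log3$.*

*Proof.* Let $\Phi[\cdot,\cdot,\cdot]$ be the second divided difference of $y\log y$. The third derivative of this function is negative, so $\Phi$ decreases in each argument. Since $\operatorname{Var}\xi=(z-1)(\theta-z)$,

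$$E\psi(\xi,g)=E\psi(\xi,z)+\psi(z,g)=\Phi[1,z,\theta]\operatorname{Var}\xi+\Phi[1,1,z/g]\frac{(z-g)^2}g.$$

Both coefficients are at least

$$\Phi[1,\theta,\theta]=\frac{\theta-1-\log\theta}{(\theta-1)^2}\ge\frac1\alpha.$$

This quantity decreases in $\theta$ and exceeds $0.34$ at $\theta=\sqrt3$. $\blacksquare$

Fix a two-level mechanism on a finite set $G$, and an estimator $T$ with error at most $V$ on $G$. We let the reports arrive at random times.

A *stream* is a finite set of points $(\tau,S)$ with distinct times $\tau\in[0,t]$. The stream *of rate* $\lambda(\tau,S)$ is the Poisson process with intensity $\lambda(\tau,S)\mu(S)\,d\tau$. Its density is

$$\exp\Big(-\int_0^t\langle\lambda\rangle\,d\tau\Big)\prod_{\text{points}}\lambda(\tau,S),$$

with respect to the measure $\prod_i\mu(S_i)\,d\tau_i$ on time-ordered lists.

We apply $T$ to the first $k$ sets in a stream. A stream *misses $a$ by $r$* if it has at least $k$ points and $|T-a|\ge r$. At rate $c\,\xi_a^2$, with $c>0$ constant, the sets are independent draws from $P_a$. Markov's inequality therefore gives

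$$P(\text{the stream of rate }c\,\xi_a^2\text{ misses }a\text{ by }r)\le V/r^2.\tag{4}$$

The *root stream* of $a$ is the stream of rate $\xi_a$. Its density is $R_a(Y)=e^{-tZ}\prod_Y\xi_a$. In the next lemma, the implied constants and the meaning of "large" depend only on $\epsilon$.

**Lemma 4 (Decoding the Root Stream).** *Let $I\subseteq G$ be split into classes, with points of different classes at distance at least $2r$. Let $t$ be large, with*

$$t\ge k+\alpha\log|I|+t^{3/4}.$$

*Then one can assign to each stream a list of at most $(t+1)^3$ classes with the following property. If $a$ is uniform on $I$ and $Y$ is its root stream, the class of $a$ is absent from the list of $Y$ with probability at most*

$$O(t^{-1/3})+|I|^{\alpha-1}\,\frac V{r^2}\,e^{O(t^{2/3})}.$$

*Proof.* **Step 1: typical inputs.** Given a stream $Y$, weight each $a\in I$ by the product of $\xi_a$ over the points of $Y$ strictly before time $\tau$. Let $g_\tau$ be the average of the functions $\xi_a$ under these weights. Then $1\le g_\tau\le\theta$ and $\langle g_\tau\rangle=Z$. Define

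$$\ell_a=\sum_{(\tau,S)\in Y}\log\frac{\xi_a(S)}{g_\tau(S)},\qquad h_a=\int_0^t\langle\psi(\xi_a,g_\tau)\rangle\,d\tau=\int_0^t\Big\langle\xi_a\log\frac{\xi_a}{g_\tau}\Big\rangle\,d\tau.$$

The product $\prod_Yg_\tau(S)$ telescopes to $|I|^{-1}\sum_{c\in I}\prod_Y\xi_c$. Hence $\ell_a\le\log|I|$.

Call $a$ *typical* for $Y$ if $|\ell_a-h_a|\le t^{2/3}$ and $|Y|\ge tZ-t^{2/3}$. Under the root stream of $a$, the difference $\ell_a-h_a$ is a compensated Poisson sum whose integrand is predictable and bounded by $\log\theta$. It has mean zero and variance at most $t\log^2\theta$. The count $|Y|$ is Poisson with mean $tZ$. By Chebyshev's inequality, $a$ is typical with probability $1-O(t^{-1/3})$. Every typical $a$ satisfies

$$0\le h_a\le\log|I|+t^{2/3}\le t.\tag{5}$$

**Step 2: the list.** Fix $Y$, and put

$$v_a=\int_0^t\langle(1-1/g_\tau)\xi_a\rangle\,d\tau,\qquad J(a,b)=\int_0^t\langle(1-1/g_\tau)\xi_a\xi_b\rangle\,d\tau.$$

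Both lie in $[0,t]$. Sort the typical inputs into at most $(t+1)^2$ buckets according to $(\lfloor h_a\rfloor,\lfloor v_a\rfloor)$.

We claim that any $\lceil t\rceil$ inputs from a bucket with $\lfloor h_a\rfloor=h$ include two distinct ones with

$$J(a,b)\ge t(1-Z)-\alpha(h+1)-1.\tag{6}$$

Let $z(S)$ and $\operatorname{Var}\xi(S)$ be the mean and variance of $\xi_a(S)$ over these inputs. We have

$$\langle z^2\rangle=1-\langle\operatorname{Var}\xi\rangle,\qquad\langle z^2/g_\tau\rangle=Z+\langle(z-g_\tau)^2/g_\tau\rangle.$$

By Lemma 3, the average of $J$ over all ordered pairs of these inputs is

$$t(1-Z)-\int_0^t\Big\langle\operatorname{Var}\xi+\frac{(z-g_\tau)^2}{g_\tau}\Big\rangle\,d\tau\ \ge\ t(1-Z)-\alpha(h+1).$$

The diagonal pairs contribute at most $t/\lceil t\rceil\le1$ to this average. This proves (6).

While the unmatched inputs of a bucket meet at least $\lceil t\rceil$ classes, choose $\lceil t\rceil$ of them from distinct classes and match a pair that satisfies (6). Make all choices by a fixed rule. The list of $Y$ consists of the classes of the typical inputs that remain unmatched. It has at most $(t+1)^3$ entries. It remains to bound the probability that the true input is matched.

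**Step 3: splitting a true stream.** Take the stream of rate $\xi_a^2$ and scan it in time order. Put each point $(\tau,S)$ into $Y$ with probability $1/g_\tau(S)$, where $g_\tau$ is computed from the points already in $Y$. Put the remaining points into $U$. The pair $(Y,U)$ has density

$$p_a(Y,U)=e^{-t}\prod_Y\frac{\xi_a^2}{g_\tau}\prod_U\Big(1-\frac1{g_\tau}\Big)\xi_a^2.$$

Fix $Y$ and a pair $a,b$ matched for $Y$. Let $F$ be the density of the stream of rate $(1-1/g_\tau)\xi_a\xi_b$. Then

$$p_a(Y,U)=R_a(Y)\,e^{\ell_a-t(1-Z)+J(a,b)}\,F(U)\prod_U\frac{\xi_a}{\xi_b},\tag{7}$$

and the same holds with $a$ and $b$ exchanged.

**Step 4: a matched pair forces an error.** Under $F$, the count $|U|$ is Poisson with mean $J(a,b)$. The sum $\sum_U\log(\xi_a/\xi_b)$ has variance $O(t)$. By (3), its mean is a constant times $v_a-v_b$, which is $O(1)$ within a bucket. So with $F$-probability at least $1/2$,

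$$|U|\ge J(a,b)-t^{2/3}\qquad\text{and}\qquad\Big|\sum_U\log\frac{\xi_a}{\xi_b}\Big|\le t^{2/3}.\tag{8}$$

On this event, typicality, (5) and (6) give

$$|Y|+|U|\ge t-\alpha\log|I|-O(t^{2/3})\ge k.$$

Since $|a-b|\ge2r$, the stream $Y\cup U$ misses $a$ or $b$ by $r$.

By typicality, (6) and (5), the exponent in (7) is at least

$$-(\alpha-1)h-O(t^{2/3})\ge-(\alpha-1)\log|I|-O(t^{2/3}).$$

Also $R_a(Y)/R_b(Y)=e^{\ell_a-\ell_b}$, and $|\ell_a-\ell_b|=O(t^{2/3})$. On the event (8), both $p_a(Y,U)$ and $p_b(Y,U)$ are therefore at least

$$\big(R_a(Y)+R_b(Y)\big)\,F(U)\,|I|^{-(\alpha-1)}e^{-O(t^{2/3})}.$$

Integrate over $U$, sum over the disjoint matched pairs, and integrate over $Y$. With (4), this gives

$$|I|\,\frac V{r^2}\ge|I|^{-(\alpha-1)}e^{-O(t^{2/3})}\sum_{a\in I}\int R_a(Y)\,\mathbf 1\{a\text{ is matched for }Y\}\,dY.$$

Dividing by $|I|$ and adding the probability from Step 1 completes the proof. $\blacksquare$

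*Proof of Theorem 3.* For $\epsilon\le4$ we have $D<1$. Fix $\gamma>0$ with $D'=D+\gamma\le1$, fix an integer $L\ge1$, and put

$$E'=\Big(1-\frac1\alpha\Big)\Big(1+\frac1L\Big)D'.$$

Suppose that, for arbitrarily large $k$, some mechanism and estimator have worst-case error at most $V=e^{-k(E'+\gamma)}$. We will reach a contradiction. Letting $\gamma\to0$ and $L\to\infty$ then proves the first claim. The second follows from Lemma 3 and Theorem 2.

**Step 1: a grid with $L$ scales.** Set

$$t=ke^{D'},\qquad M=\lfloor e^{kD'/(\alpha L)}\rfloor,\qquad Q=2M^{(\alpha-1)/2}\ge2M.$$

Let $G\subset[0,1]$ consist of the $N=M^L$ numbers $\sum_{i=1}^La_iQ^{-i}$ with digits $a_i\in\{0,\dots,M-1\}$. Two points that first differ in digit $i$ are at least $Q^{-i}/2$ apart. Apply Lemma 1 to $G$.

For each $i$ and each prefix of $i-1$ digits, apply Lemma 4 to the set $I$ of points with that prefix. The classes are given by digit $i$, and $r=Q^{-i}/4$. The condition on $t$ holds for large $k$, because

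$$t-\alpha\log N\ge k(e^{D'}-D')\ge k(1+D'^2/2).$$

Moreover,

$$|I|^{\alpha-1}r^{-2}=4^{i+2}M^{(\alpha-1)(L+1)}\le4^{L+2}e^{kE'},$$

so each of these lists fails with probability $o(1)$, uniformly.

Let $\Lambda(Y)$ be the set of points of $G$ for which every digit is on the list belonging to the preceding digits. Then $|\Lambda(Y)|\le(t+1)^{3L}$. If $a$ is uniform on $G$ and $Y$ is its root stream,

$$P(a\notin\Lambda(Y))=o(1).\tag{9}$$

**Step 2: confusable pairs.** Call $(a,b)$ *admissible* if the first digits differ and $\langle\xi_a\xi_b\rangle\ge e^{-D-\gamma/2}$. Since $\langle\xi_a\xi_b\rangle\le1$, inequality (2) shows that the fraction of admissible pairs is at least $e^{-D}-e^{-D-\gamma/2}-1/M$. For large $k$, this exceeds a constant $c_0>0$.

For an admissible pair, let $\Pi$ be the stream of rate $\xi_a\xi_b$. Its mean length is $kz$, where $z=e^{D'}\langle\xi_a\xi_b\rangle\ge e^{\gamma/2}$. Compare it with the stream of rate $e^{-D'}\xi_b^2$, whose mean length is $k$. The logarithm of the ratio of the latter density to the former is

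$$k(z-1)-D'|\Pi|+\sum_\Pi\log\frac{\xi_b}{\xi_a}.$$

The last sum has variance $O(t)$, and it has mean zero by (3) and Lemma 1. With probability $1-o(1)$, uniformly over admissible pairs, we therefore have $|\Pi|\ge k$, and the logarithm is at least

$$-kD'+k(z-1)(1-D')-2t^{2/3}\ge-kD'-2t^{2/3}.$$

Call $\Pi$ *regular* if $|\Pi|\ge k$ and the lower bound $-kD'-2t^{2/3}$ holds both as stated and with $a$ and $b$ exchanged. Then $\Pi$ is regular with probability $1-o(1)$.

A regular stream misses $a$ or $b$ by $r_1=1/(4Q)$. The set of admissible pairs is symmetric. So, on average over these pairs, $\Pi$ is regular and misses $b$ by $r_1$ with probability at least $1/2-o(1)$.

**Step 3: adding up the errors.** Keep each point of $\Pi$ with probability $1/\xi_b(S)$, and call the result $Y$. This is a root stream of $a$, and the rule that produces it depends only on $b$. By (9) and Step 2, for large $k$,

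$$\sum_{(a,b)\text{ admissible}}P\big(\Pi\text{ is regular},\ \Pi\text{ misses }b\text{ by }r_1,\ a\in\Lambda(Y)\big)\ge\frac{c_0N^2}3.$$

In each term, change the rate of $\Pi$ to $e^{-D'}\xi_b^2$ and then drop the regularity condition. This costs a factor of at most $e^{kD'+2t^{2/3}}$. The law of $(\Pi,Y)$ no longer depends on $a$, so the sum over $a$ contributes at most the size of the list. By (4),

$$\frac{c_0N^2}3\le e^{kD'+2t^{2/3}}\,(t+1)^{3L}\,N\,\frac V{r_1^2}.$$

Hence $V\ge NQ^{-2}e^{-kD'-o(k)}=e^{-kE'-o(k)}$. This contradicts the choice of $V$. $\blacksquare$

### C. The low-privacy regime

The next bound holds for a fixed number of reports.

**Theorem 4 (Low-Privacy Regime).** *There is an absolute constant $c>0$ such that, for all $k\ge2$ and all $\epsilon>0$,*

$$V_k(\epsilon)\ge\frac{c\,e^{-k\epsilon/3}}{(1+k\epsilon)^2}.$$

*Consequently, for every fixed $k\ge1$,*

$$\lim_{\epsilon\to\infty}\frac1\epsilon\log\frac1{V_k(\epsilon)}=\frac{\max(k,2)}3.$$

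We use the grid $G=\{1/N,2/N,\dots,1\}$ and write $H=1+\log N$. By Lemma 1, we may assume that the mechanism has finitely many outputs, each with positive probability. Let $T$ have error at most $V$ on $G$.

Since $\sum_{a\ne b}|a-b|^{-1}\le2N^2H$, Hölder's inequality gives, for every $q\ge0$,

$$\sum_{a,b}q(a,b)^3(a-b)^2\ge\frac1{4N^4H^2}\Big(\sum_{a\ne b}q(a,b)\Big)^3.\tag{10}$$

We first show that a small error forces one third of the reports to identify the input.

**Lemma 5 (One Third of the Reports).** *Let $3n\ge k$, and let $a$ be uniform on $G$. The maximum-likelihood decoder $\phi$ for $n$ reports fails to return $a$ with probability at most $(16N^2H^2V)^{1/3}$.*

*Proof.* Let $y$ denote $n$ reports of $a$, and draw $b$ from the posterior given $y$. The joint law

$$q(a,b,y)=\frac{P_a^n(y)P_b^n(y)}{N\sum_cP_c^n(y)}$$

is symmetric in $a$ and $b$. Its marginal satisfies $q(a,b)\le O_n(a,b)/N$. The decoder $\phi$ is at least as accurate as the guess $b$, so it fails with probability at most $\sum_{a\ne b}q(a,b)$.

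Regard $T$ as a function of $y$ and of $2n$ further reports $z$. By symmetry and (1),

$$V\ge\sum_{a,b,y,z}q(a,b,y)P_a^{2n}(z)(T-a)^2\ge\frac14\sum_{a,b}q(a,b)\,O_{2n}(a,b)\,(a-b)^2.$$

Now use $O_{2n}\ge O_n^2\ge N^2q^2$ and (10). $\blacksquare$

*Proof of Theorem 4.* Let $k\ge2$ and $n=\lfloor k/2\rfloor$, so that $3n\ge k$. Take $N=\lceil8e^{k\epsilon/6}\rceil$, so that $H=O(1+k\epsilon)$. If $16N^2H^2V>8^{-3}$, the bound holds. We may therefore assume that $\phi$ fails with probability at most $1/8$. Put

$$K=\sum_S\max_cP_c(S).$$

By privacy, $O_1(a,b)\ge e^{-\epsilon}K$ for all $a$ and $b$.

**Case 1: $k$ is even, or $K\ge e^{\epsilon/2}$.** Split the reports as $(y,y',z)$. Here $y$ and $y'$ hold $n$ reports each, and $z$ holds the last report if $k$ is odd. Put $a=\phi(y)$ and $b=\phi(y')$. By privacy, the probability of $(y,y')$ is at least $e^{-n\epsilon}P_a^n(y)P_b^n(y')$ under both input $a$ and input $b$. If $k$ is odd, the overlap of $z$ is at least $e^{-\epsilon/2}$.

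Sum the errors of all $N$ inputs. For each outcome with $a\ne b$, keep only the terms of $a$ and $b$. By (1),

$$NV\ge\tfrac12e^{-k\epsilon/2}\sum_{a,b}\sigma_a\sigma_b(a-b)^2,\qquad\sigma_a=P_a^n(\phi=a).$$

We have $\sum_{a,b}\sigma_a\sigma_b\ge\frac{49}{64}N^2$, and at most $\frac38N^2$ pairs satisfy $|a-b|<\frac18$. The displayed sum is thus at least $25N^2/64^2$. Hence $V$ is at least a constant times $Ne^{-k\epsilon/2}\ge e^{-k\epsilon/3}$.

**Case 2: $k=2n+1$ and $K<e^{\epsilon/2}$.** Let $\Gamma(S)=\sum_cP_c(S)$. Draw $(a,b,S)$ with probability $P_a(S)P_b(S)/(N\Gamma(S))$. Then independently draw $y\sim P_a^{n-1}$ and $y'\sim P_b^{n-1}$. Call $S$ *broad* if $\max_cP_c(S)\le8K\Gamma(S)/N$.

Each of the following four events has probability at most $1/8$.

- The output $S$ is not broad. Indeed, $S$ has law $\Gamma(S)/N$, which is below $\max_cP_c(S)/(8K)$ on such outputs.
- We have $a=b$. This has probability at most $K/N$, and $K/N\le1/8$ because $k\ge3$.
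- We have $\phi(S,y)\ne a$. Here $a$ is uniform, and $(S,y)$ consists of $n$ reports of $a$.
- We have $\phi(S,y')\ne b$, for the same reason.

Let $q(a,b)$ be the probability that the pair is $(a,b)$ and none of these events occurs. Then $\sum_{a\ne b}q(a,b)\ge1/2$.

Put $\lambda=N^2/(8K)$. For broad $S$,

$$\min\big(P_a(S),P_b(S)\big)\ge\lambda\,\frac{P_a(S)P_b(S)}{N\Gamma(S)}.\tag{11}$$

Summing over broad $S$ gives $O_1(a,b)\ge\lambda q(a,b)$.

Split the $k$ reports as $(S,y,y',z)$, where $z$ holds two reports. For each outcome with $S$ broad and $a=\phi(S,y)\ne b=\phi(S,y')$, keep only the error terms of $a$ and $b$. We use (11) for $S$, privacy for $(y,y')$, and the overlap for $z$. With (1) and (10), this gives

$$\begin{aligned}NV&\ge\tfrac12e^{-(n-1)\epsilon}\lambda\sum_{a,b}q(a,b)\,O_2(a,b)\,(a-b)^2\\&\ge\tfrac12e^{-(n-1)\epsilon}\lambda^3\sum_{a,b}q(a,b)^3(a-b)^2\ \ge\ \frac{N^2e^{-(n-1)\epsilon}}{2^{15}K^3H^2}.\end{aligned}$$

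Since $K^3e^{(n-1)\epsilon}<e^{k\epsilon/2}$, we obtain $V\ge2^{-15}Ne^{-k\epsilon/2}/H^2$. This proves the lower bound.

For $k\ge2$, the limit follows from this bound, Theorem 2 and $D\ge\epsilon/2-2\log2$. For $k=1$, it follows from $V_1\ge V_2$ and the Podium variance $O(e^{-2\epsilon/3})$ [1]. $\blacksquare$

## VII. Numerical Comparisons

Table I evaluates the proved bounds on the exponent per report, $\frac1k\log(1/V_k)$, as $k\to\infty$.

**Table I.** Attained exponents and upper bounds.

| $\epsilon$ | Attained (Theorem 2) | Upper bound | Source of the bound |
|---|---|---|---|
| $0.5$ | 0.01039 | 0.01039 | Theorem 3 |
| $1$ | 0.04124 | 0.04124 | Theorem 3 |
| $\log3$ | 0.04967 | 0.04967 | Theorem 3 |
| $2$ | 0.1602 | 0.1818 | Theorem 3 |
| $3$ | 0.3444 | 0.4321 | Theorem 3 |
| $20$ | 5.743 | 6.667 | Theorem 4 |

By Proposition 1, the corresponding exponent for ordinary Podium reports is zero at every $\epsilon$.

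For example, take $\epsilon=\log3$ and $k=1000$. The average of Podium reports has worst-case variance about $10^{-3}$, and no estimator brings their worst-case error below $8\times10^{-8}$. The Scrambled Podium mechanism has variance below $6\times10^{-19}$.

## VIII. Discussion

For independent reports of one value from a single mechanism, we have found the optimal error exponent in two regimes: fixed $\epsilon\le\log3$ with $k\to\infty$, and fixed $k$ with $\epsilon\to\infty$. A floor with one raised step suffices in both, provided that the location of the step is scrambled.

We have not determined the exponent for every fixed $\epsilon$. The constant $\alpha$ in Lemma 3 rises above $3$ shortly after $\epsilon=\log3$, and the bounds then separate. Theorem 4 shows that the gap per report never exceeds $\frac43\log2$. Whether $\frac43\log\cosh(\epsilon/4)$ is optimal for all $\epsilon$ remains open.

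The assumption of a single mechanism is needed in Theorem 4. With two different mechanisms, one report can send the cell by randomized response over $N\approx e^{\epsilon/9}$ cells, and the other can send the offset by the Podium mechanism. The error is then $O(Ne^{-\epsilon}+N^{-2}e^{-2\epsilon/3})=O(e^{-8\epsilon/9})$, which is below $V_2(\epsilon)$ for large $\epsilon$. The optimal exponents for different or interactive mechanisms are not settled here.

Finally, Theorem 2 relies on the inputs being equal, and exhaustive decoding takes $O(kN)$ steps, which is exponential in $k$. It would be useful to attain the same exponent with a fast decoder.
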